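\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EMD}{\mathcal{EMD}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tT}{\tilde{\mathcal{T}}}

\title{A Short Proof for Geometric Alignment in Low Doubling Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two large point sets can be aligned under the Earth Mover's Distance by clustering them and aligning only the cluster centers. Ding and Ye proved that little quality is lost when the sets have low doubling dimension. In this paper, we give a shorter proof of a sharper bound. The square root of the objective is a minimum of seminorms of the distance matrix, so clustering changes it by at most twice the cluster radius. The bound of Ding and Ye, with the same constants and for arbitrary total weights, then follows from the Cauchy--Schwarz inequality. We also correct a rounding issue in the number of centers. With $(2/\epsilon)^\rho$ centers, the asymptotic form of their bound holds for every $\epsilon$. The explicit form holds once $2/\epsilon$ is rounded up to a power of two, and we show that it can fail otherwise.
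\end{abstract}

\section{Introduction}

Geometric alignment asks for a rigid motion that brings one weighted point set as close as possible to another. The problem is classical in computer vision~\cite{CG}, and high dimensional instances arise when one compares word embeddings or biological networks. Such data often has a small intrinsic dimension. Ding and Ye~\cite{DY} therefore proposed to replace each set by a few weighted cluster centers before running an alignment algorithm. Their main theorem says that a good transformation for the centers is nearly as good for the original sets. Our purpose is to prove this theorem more simply, from first principles.

Section~\ref{sec-pre} fixes the definitions, and Section~\ref{sec-prior} recalls the theorem and explains our idea. The whole proof is in Section~\ref{sec-aa}, and Section~\ref{sec-time} comments on the running time. The Appendix, which the proof does not use, shows that the original statement needs a small correction.

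\subsection{Preliminaries}
\label{sec-pre}

Throughout, $A=\{a_1,\dots,a_{n_1}\}$ and $B=\{b_1,\dots,b_{n_2}\}$ are subsets of $\mathbb{R}^d$ with nonnegative weights $\alpha_i$ and $\beta_j$. The two total weights may differ, and $W>0$ is the smaller one. We write $\Delta$ for the larger of the two diameters.

\begin{definition}[Earth Mover's Distance]
A flow from $A$ to $B$ is a nonnegative matrix $F=(f_{ij})$ with $\sum_j f_{ij}\le\alpha_i$, $\sum_i f_{ij}\le\beta_j$, and $\sum_{i,j}f_{ij}=W$. We put
\[
\EMD(A,B)=\min_F\frac1W\sum_{i,j}f_{ij}\|a_i-b_j\|^2 .
\]
\end{definition}

\begin{definition}[Geometric Alignment]
A rigid transformation is an isometry $\T$ of $\mathbb{R}^d$. Let $\OPT=\min_\T\EMD(A,\T(B))$. For $c\ge1$, we call $\tT$ a $c$-approximation for $(A,B)$ if $\EMD(A,\tT(B))\le c\cdot\OPT$.
\end{definition}

\begin{definition}[Doubling Dimension]
\label{def-dd}
A set $P$ has doubling dimension at most $\rho$ if every ball of $P$ is covered by at most $2^\rho$ balls of half the radius. Balls are closed and have their centers in $P$.
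\end{definition}

\subsection{Existing Results and Our Approach}
\label{sec-prior}

Let $A$ and $B$ have doubling dimension at most $\rho$, and let $0<\epsilon<1$. Ding and Ye compress them to sets $S_A$ and $S_B$ of $k=(2/\epsilon)^\rho$ weighted centers by Gonzalez's algorithm~\cite{G}. Their Theorem~1 states that every $c$-approximation $\tT$ for $(S_A,S_B)$ satisfies
\begin{equation}
\EMD(A,\tT(B))\le c(1+2\epsilon)^2\,\OPT+2\epsilon(c+1+2c\epsilon)(1+2\epsilon)\Delta^2, \label{explicit}
\end{equation}
or, in asymptotic form,
\begin{equation}
\EMD(A,\tT(B))\le \big(1+O(\epsilon)\big)\big(c\cdot\OPT+2\epsilon(c+1)\Delta^2\big). \label{asymptotic}
\end{equation}
Their proof bounds the cluster radius by $\epsilon\Delta$ through a quoted packing estimate for sets of bounded aspect ratio. It then expands each squared distance, splits the cross term into a multiplicative and an additive error, averages against an optimal flow in each of two directions, and composes the errors. The journal version~\cite{DLY} uses the same argument, and we know of no other proof of the full statement.

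For equal total weights, $\sqrt{\EMD}$ is the Wasserstein metric $W_2$, and it is standard to bound a quantization error by the triangle inequality. Beugnot et al.~\cite{BGGS} do so for $W_2$, and Ding et al.~\cite{DCYW} for $W_1$, both without transformations. For unequal total weights, however, the triangle inequality is false. With unit weights, $\{0,1\}$ is at distance zero from both $\{0\}$ and $\{1\}$, while these two sets are at distance one.

Our approach is to use the triangle inequality on \emph{distance matrices}, where the weights cause no difficulty. One symmetric, purely additive estimate then replaces the expansion of squares, the two averaging steps, and the composition of two kinds of error. The ingredients are familiar. Minkowski's inequality also underlies the usual proof that $W_2$ is a metric~\cite{V}. Treating a center as several coincident points, and passing to the compressed instance and back, are both taken from~\cite{DY}. In place of the packing estimate we use Gonzalez's pigeonhole argument, as in~\cite[Section 2]{DCYW}.

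One detail of the original statement has to be corrected. The packing estimate of~\cite[Claim 1]{DY} is not valid as written (it fails for two points, whose aspect ratio is $1$), and $(2/\epsilon)^\rho$ centers need not give radius $\epsilon\Delta$ unless $2/\epsilon$ is a power of two. We prove (\ref{asymptotic}) exactly as stated. We prove (\ref{explicit}) whenever the radius is at most $\epsilon\Delta$, which is the premise of the original argument. Proposition~\ref{pro-counter} shows that (\ref{explicit}) can fail without this premise.

\section{The Algorithm and Analysis}
\label{sec-aa}

Gonzalez's algorithm takes any point of a finite set $P$ as the first center. It then repeatedly adds a point farthest from the current centers, until there are $k$ centers or $P$ is exhausted. Each point is assigned to a nearest center, and the \emph{radius} is the largest distance from a point to its center.

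\begin{lemma}
\label{lem-radius}
Let $P$ have diameter at most $\Delta$ and doubling dimension at most $\rho$. If $m\ge0$ is an integer and $k\ge\lfloor2^{\rho m}\rfloor$, then the radius is at most $2\Delta/2^m$.
\end{lemma}
\begin{proof}
Suppose the radius $r$ is positive and is attained at the point $q$. Each center after the first was chosen in preference to $q$, so the centers and $q$ are $k+1$ points at mutual distances at least $r$. Applying Definition~\ref{def-dd} $m$ times covers $P$ by at most $k$ balls of radius $\Delta/2^m$. Two of the $k+1$ points share a ball, so $r\le2\Delta/2^m$.
\end{proof}

Run the algorithm on $A$ and on $B$ with $k\ge\lfloor(2/\epsilon)^\rho\rfloor$, and give each center the total weight of its cluster. This defines $S_A$ and $S_B$. Let $r$ be the larger of the two radii. Lemma~\ref{lem-radius} with $m=\lfloor\log_2(2/\epsilon)\rfloor$ gives
\begin{equation}
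r\le2\epsilon\Delta\ \text{ for every $\epsilon$},\qquad r\le\epsilon\Delta\ \text{ if $2/\epsilon$ is a power of two}. \label{radius}
\end{equation}
To have $r\le\epsilon\Delta$ for every $\epsilon$, it suffices to round $2/\epsilon$ up to a power of two when choosing $k$.\footnote{Doubling dimension is also commonly defined by covering every subset with $2^\rho$ sets of half its diameter~\cite{KL}. Under that convention the same proof gives $r\le\Delta/2^m\le\epsilon\Delta$, so (\ref{explicit}) holds for every $\epsilon$ with no rounding.}

\begin{theorem}
\label{the-quality}
Let $c\ge1$, and let $\tT$ be a $c$-approximation for $(S_A,S_B)$. Then
\begin{equation}
\sqrt{\EMD(A,\tT(B))}\le\sqrt{c\cdot\OPT}+2r\sqrt c+2r. \label{sharp}
\end{equation}
Consequently, (\ref{asymptotic}) always holds, and (\ref{explicit}) holds whenever $r\le\epsilon\Delta$.
\end{theorem}
\begin{proof}
Let $a_i'$ and $b_j'$ be the centers of $a_i$ and $b_j$. We regard $S_A$ and $S_B$ as the lists $(a'_i)$ and $(b'_j)$ with the original weights. This does not affect $\EMD$, since flows at coincident points can be added together, or split in proportion to the weights, at no cost. The two instances now have the same flows.

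Each flow $F$ defines a seminorm on $n_1\times n_2$ matrices,
\[
\|X\|_F=\Big(\frac1W\sum_{i,j}f_{ij}X_{ij}^2\Big)^{1/2}\le\max_{i,j}|X_{ij}| .
\]
For a rigid transformation $\T$, let $D_{ij}=\|a_i-\T(b_j)\|$ and $D'_{ij}=\|a'_i-\T(b'_j)\|$. The square roots of the original and compressed objectives are $w(\T)=\min_F\|D\|_F$ and $w'(\T)=\min_F\|D'\|_F$. Every point moves by at most $r$, so $\|D-D'\|_F\le2r$ for every $F$, and hence
\[
|w(\T)-w'(\T)|\le2r .
\]
Taking $\T$ optimal for $(A,B)$, we obtain (\ref{sharp}):
\[
w(\tT)\le w'(\tT)+2r\le\sqrt c\,w'(\T)+2r\le\sqrt c\,\big(w(\T)+2r\big)+2r .
\]

Finally, let $r\le\theta\epsilon\Delta$. The Cauchy--Schwarz inequality, applied to the three terms of (\ref{sharp}), gives
\[
w(\tT)^2\le\Big(1+2\theta^2\epsilon+2\theta^2\epsilon(1+2\epsilon)\Big)\Big(c\cdot\OPT+2c\epsilon\Delta^2+\frac{2\epsilon\Delta^2}{1+2\epsilon}\Big).
\]
For $\theta=1$ the first factor is $(1+2\epsilon)^2$, and this is exactly (\ref{explicit}). By (\ref{radius}) we may always take $\theta=2$, which gives (\ref{asymptotic}).
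\end{proof}

The bound (\ref{sharp}) improves most on (\ref{explicit}) when the patterns match well. For example, if $\OPT=0$ it bounds the cost by $O(c\epsilon^2\Delta^2)$, whereas (\ref{explicit}) gives $O(c\epsilon\Delta^2)$.

\section{The Time Complexity}
\label{sec-time}

The algorithm is that of~\cite{DY}, so its running time as a function of $k$ is unchanged. In particular, the compression takes $O(k(n_1+n_2)d)$ time. Rounding $2/\epsilon$ up to a power of two multiplies $(2/\epsilon)^\rho$ by at most $2^\rho$, and is needed only for the constants in (\ref{explicit}). The compression also computes $r$, so the error term of (\ref{sharp}) can be evaluated without knowing $\rho$ or $\Delta$.

\section{Conclusion}

The compression theorem rests on one fact: moving every point by at most $r$ changes $\sqrt{\EMD}$ by at most $2r$, whatever the weights and the transformation. Doubling dimension is used only to bound $r$, and the constants of the original statement come from squaring (\ref{sharp}).

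\section{Appendix}

We show that the condition attached to (\ref{explicit}) in Theorem~\ref{the-quality} cannot be dropped. The example has a large weightless part, which uses up the centers, and a few weighted points, which are then displaced by about $1.4\,\epsilon\Delta$.

\begin{proposition}
\label{pro-counter}
There are instances with arbitrarily small $\epsilon$ and integral $k=(2/\epsilon)^\rho$ in which, for suitable first centers and some $c\ge1$, a $c$-approximation for $(S_A,S_B)$ violates (\ref{explicit}).
\end{proposition}
\begin{proof}
Let $m$ be large, and put $M=2^m$, $R=M/\sqrt3$, $L=10$, and $h=1.4$. An integer $N$ will be chosen after $m$. All implied constants are absolute.

\medskip\noindent\textbf{The instance.}
Embed the complete $N$-ary tree of height $m+1$ with its root at the origin and mutually orthogonal edges, so that each leaf has squared distance $(4^j+1)/2$ from its ancestor at height $j+1$, for $0\le j\le m$. Call the nodes at height $1$ \emph{parents}, and let $Q$ consist of the leaves and parents. A \emph{$j$-block} is the part of $Q$ in a subtree rooted at height $j+1$. If the smallest block containing two distinct points is a $j$-block, their squared distance is $4^j+1$ for two leaves, $4^j$ for a leaf and a parent, and $4^j-1$ for two parents.

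In three new dimensions, take unit vectors $v_1,v_2,v_3$ with sum zero and a unit vector $v_0$ orthogonal to them. The two sets contain the following \emph{ray points}, where $i=1,2,3$.
\[
\begin{array}{c|l|l}
 &\text{positive weight}&\text{weight }0\\ \hline
A&(R-h)v_i\ \text{ (weight 1)}&Rv_i\\
B&(L+h)v_i\ \text{ (weight 1)},\quad (L-h)v_0\ \text{ (weight 3)}&Lv_i,\ (L+3h)v_i,\ Lv_0
\end{array}
\]
Each set also contains a copy of $Q$ with weight zero, shifted in one more orthogonal direction so that its distance from that set's ray points is exactly $M$. This is possible because the squared distance before the shift is less than $M^2/2+R^2<M^2$. The norms of the ray points of each set differ by $O(1)$, so $\Delta=M+O(1)$.

\medskip\noindent\textbf{The parameters.}
The leaves of a $j$-block are covered by $N$ balls of radius $2^{j-1}$, and its parents by $N$ balls of radius $\frac12\sqrt{4^j-1}$. For $j=0$ use singletons, and otherwise center a ball at one parent in each $(j-1)$-block.

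Consider a ball of radius $s$ about $x\in Q$ that is not a singleton, so $s\ge1$. By the distances above, its leaves lie in a $j$-block with $2^j\le s$, and its parents lie in a $j'$-block with $4^{j'}-1\le s^2$. If a ball about a ray point meets $Q$, then its radius is at least $M$, and the same holds with $j=j'=m$. There are at most $11$ ray points, so $2N+11$ balls of half the radius always suffice. The unit ball about a parent needs at least $N$, because its leaves are $\sqrt2$ apart. Hence the larger doubling dimension $\rho$ of the two sets satisfies $N\le2^\rho\le2N+11$.

Set $k=N^{m+1}$ and $\epsilon=2k^{-1/\rho}$. Then $\epsilon\to1/M$ as $N\to\infty$. Fix $N$ so large that $|\epsilon-1/M|\le1/M^2$ and $k\ge(2N+11)^m$. By Lemma~\ref{lem-radius}, both radii are at most $2\Delta/M<3$.

\medskip\noindent\textbf{The compression.}
Start each run at a leaf. While there are fewer than $k$ centers and none is a parent, some unselected leaf is at distance at least $\sqrt2$ from all centers. A parent is either at distance $1$ from a selected child, or strictly closer to every center than its children are. By induction no parent is selected, and the centers are at mutual distances at least $\sqrt2>h$.

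Every point $y$ off the ray of $v_i$, $0\le i\le3$, has $\langle y,v_i\rangle\le0$. Thus $\|tv_i-y\|$ is at least $t$ and strictly increases with $t>0$. Since the radius is less than $3$, every occupied ray receives a center, and the first one is its outermost point. A ray with two points receives no other center. A ray with three points needs a second center, as $3h>3$. That center is $Lv_i$, which is then farther from the centers than $(L+h)v_i$ is, and the middle point is never selected. So the points of positive weight in $S_A$ are $Rv_1,Rv_2,Rv_3$, each of weight $1$. Those in $S_B$ are $Lv_0,Lv_1,Lv_2,Lv_3$, of weights $3,1,1,1$.

\medskip\noindent\textbf{The costs.}
For any $\T$, the weight of $\T(S_B)$ lies at distance $L$ from $z=\T(0)$, and every flow uses all the weight of $S_A$. Since $\frac13\sum_{i=1}^3\|Rv_i-z\|^2\ge R^2$, Minkowski's inequality gives $\EMD(S_A,\T(S_B))\ge(R-L)^2$. Let $\tT$ be the translation by $-(5R+L)v_0$. Sending all the flow to $\tT(Lv_0)=-5Rv_0$ costs $26R^2$. Hence $\tT$ is a $c$-approximation for $(S_A,S_B)$ with $c=26R^2/(R-L)^2$.

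The identity transformation shows that $\OPT\le(R-L-2h)^2$. The right side of (\ref{explicit}) is therefore at most
\[
26R^2(1+2\epsilon)^2\Big(1-\frac{2h}{R-L}\Big)^2+54M+O(1)
=26R^2+\Big(\frac{266}{\sqrt3}-104h\Big)R+O(1),
\]
where the coefficient of $R$ is less than $8$. On the other hand, every squared distance between points of positive weight in $A$ and $\tT(B)$ is at least
\[
\min\big\{(R-h)^2+(5R+h)^2,\ (R-L-2h)^2+(5R+L)^2\big\}\ge26R^2+11.2R .
\]
So (\ref{explicit}) fails for all large $m$.
\end{proof}

\end{document}
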